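\documentclass{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\wout}{w_{\mathrm{out}}}
\newcommand{\hw}{\hat{w}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\bxi}{\bar{\xi}}

\begin{document}

\title{One Pass of Gradient Descent Recovers the Empirical Risk Minimizer\\ up to Nearly Linear Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On regularized learning problems with Lipschitz convex losses, suitably averaged stochastic gradient descent (SGD) has the same worst-case rate as empirical risk minimization (ERM). The two predictors may nevertheless be as far from each other as they are from the optimum: their squared distance can be of order $1/T$ after $T$ examples. We determine how much of this distance a single pass can remove, with no smoothness assumption of any kind. With one subgradient per example, no method improves on $1/T$, even in one dimension. With two or any larger fixed number, the optimal squared distance in dimension $d\ge2$ is $\frac1T\min\{1,d/T\}^{1/3}$, up to a factor $\log^2T$. Thus, ignoring logarithms, one pass can reproduce ERM exactly when $d\ll T$. The optimal rate is attained by a variance-reduced momentum method with random step sizes which, like SGD, uses $\Ocal(d)$ memory and $\Ocal(d)$ time per example.
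\end{abstract}

\section{Introduction}

There are two standard ways to fit a regularized model, such as a Support Vector Machine, to $T$ i.i.d.\ examples. Empirical risk minimization (ERM) stores the examples and computes the minimizer $\hw$ of their average regularized loss. Stochastic gradient descent (SGD) looks at each example once and stores a few vectors. One would like to know what is lost by taking the cheaper route.

In terms of worst-case rates, nothing is lost. For $G$-Lipschitz losses and regularization parameter $\lambda$, Rakhlin, Shamir and Sridharan \cite{RSS} proved that SGD with suffix averaging has the optimal excess risk $\Ocal(G^2/\lambda T)$. They also showed that plain averaging can fail to achieve it, because near a kink the iterates stay on one side of the optimum, and they asked which averaging scheme, if any, should be used. The worst-case side of this question is now well understood \cite{ShamirZhang,Harvey,Jain}. However, equal worst-case rates do not make two methods equally good on a given problem. They only say that the output of SGD and $\hw$ are both within squared distance $\Ocal(G^2/\lambda^2T)$ of the optimum, and hence of each other.

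For smooth problems in fixed dimension much more is true. Averaged SGD agrees with $\hw$ up to an error $o(1/\sqrt T)$, so it inherits the limit distribution and the statistical efficiency of ERM \cite{PJ}. This is the classical reason for averaging. Its proof linearizes the gradient around the optimum, which is impossible in the setting of \cite{RSS}. So, for general non-smooth problems, can a method as cheap as SGD return essentially the same predictor as ERM? And how large may the dimension $d$ be?

We answer both questions, with the following results.
\begin{itemize}
\item We show that ERM is close to the minimizer of the population risk plus a random linear term, as soon as $d\log T\ll T$. Neither the losses nor their expectation need be differentiable (Thm.~\ref{thm:tilt}).
\item We show that every method using one subgradient per example can be at squared distance $\Omega(G^2/\lambda^2T)$ from ERM. This covers SGD with any step sizes and any averaging scheme (Thm.~\ref{thm:one}).
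\item For any fixed number of subgradients per example and $d\geq2$, we prove the lower bound
\[
\Omega\left(\frac{G^2}{\lambda^2T}\min\Big\{1,\frac dT\Big\}^{1/3}\right),
\]
even with unlimited memory and computation (Thm.~\ref{thm:many}).
\item Our main result is that two subgradients per example achieve this bound up to a factor $\log^2T$, in the time and memory of SGD (Thm.~\ref{thm:main}). Whenever $d\log^6T=o(T)$, the output has the same risk as ERM up to $o(G^2/\lambda T)$, uniformly over all problems.
\end{itemize}
The main difficulty is the range $\sqrt T\ll d\ll T$, where covering arguments alone are too weak. The central tool is a momentum method whose discretization error is bounded by a change in entropy, rather than step by step.

The closest earlier work is that of Frostig, Ge, Kakade and Sidford \cite{Frostig}, who compete with ERM in one pass using two gradients per example, under smoothness and self-concordance assumptions. Refinements for smooth problems appear in \cite{ROOT,JiangPananjady}. Duchi and Ruan \cite{DuchiRuan} and Davis, Drusvyatskiy and Jiang \cite{DDJ} obtain asymptotic efficiency for constrained and non-smooth problems in fixed dimension, assuming that the problem is smooth along an active manifold. We know of no published one-pass bound that improves on $\Ocal(G^2/\lambda^2T)$ uniformly over Lipschitz convex losses. Thm.~\ref{thm:tilt} is a Bahadur-type representation; the classical ones \cite{Niemiro,KingRock} are asymptotic and rely on differentiability conditions. Its proof combines stability \cite{BousquetElisseeff} with the concentration of non-negative linearization errors, an idea used for ERM in \cite{CLY}.

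Our algorithm also borrows several ideas. The gradient estimates are those of SVRG and its recursive variants \cite{SVRG,SARAH,ROOT}. Blocks that shrink towards the end of the stream are inspired by the algorithm of McGregor and Valiant \cite{MV}, which finds the median of a random-order stream with rank error $T^{1/3+o(1)}$. Exponentially distributed step lengths were used in non-smooth optimization by Zhang and Cutkosky \cite{ZhangCutkosky}. The momentum dynamics are related to samplers that compensate for gradient noise \cite{SGHMC,ZigZag}, and we analyze them by a time-reversal argument from statistical physics \cite{Crooks}.

\section{Preliminaries}\label{sec:prelim}

Let $z_1,\ldots,z_T$ be i.i.d.\ examples, $T\ge3$. For each $z$, the loss $\phi(\cdot;z):\reals^d\to\reals$ is convex and $G$-Lipschitz, and $g(w;z)$ is a subgradient at $w$. We assume that $\phi(w;\cdot)$ is integrable and that $g$ is jointly measurable. The population and empirical risks are
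\[
F(w)=\frac\lambda2\norm w^2+\E[\phi(w;z)],\qquad \hat F(w)=\frac\lambda2\norm w^2+\frac1T\sum_{t=1}^T\phi(w;z_t),
\]
with minimizers $w^*$ and $\hw$. A closed convex domain $\mathcal W\ni0$ can be imposed by adding $G\cdot\mathrm{dist}(w,\mathcal W)$ to the loss, since projecting on $\mathcal W$ then never increases either risk. We write $g(w)=\E[g(w;z)]$, and $\nabla F(w)=g(w)+\lambda w$ for the corresponding subgradient of $F$. The letter $C$ denotes absolute constants, which may change from line to line.

A \emph{$k$-query method} goes through the examples in order. It may evaluate $g(\cdot;z_t)$ at $k$ adaptively chosen points, after which $z_t$ is gone. At the end it returns a point $\wout$. It may be randomized, and it knows $G,\lambda,T$.

SGD is the one-query method with $w_1=0$ and $w_{t+1}=w_t-(g(w_t;z_t)+\lambda w_t)/\lambda t$. Its iterates have norm at most $G/\lambda$, so its stochastic gradients have norm at most $2G$. Lemma~1 and Theorem~5 of \cite{RSS} then give
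\begin{equation}\label{eq:rss}
\E\norm{w_t-w^*}^2\le\frac{CG^2}{\lambda^2t},\qquad \E[F(\bar w)-F(w^*)]\le\frac{CG^2}{\lambda T},
\end{equation}
where $\bar w$ is the average of the last half of the iterates.

In place of smoothness we will use the linearization error at a point $a$,
\[
\Delta_a(w;z)=\phi(w;z)-\phi(a;z)-\inner{g(a;z),w-a}\ \ge0 .
\]
Let $\Delta_a(w)=\E[\Delta_a(w;z)]$, and let $B_a(w)=\Delta_a(w)+\frac\lambda2\norm{w-a}^2$ be the linearization error of $F$.

At $w^*$ we need a particular choice of subgradients. For finite convex functions, subdifferentiation commutes with expectation \cite{Bertsekas}. Hence there is a measurable $g_*(z)\in\partial\phi(w^*;z)$ with $\E[g_*(z)]=-\lambda w^*$. We write $\Delta_*$ for the linearization error at $w^*$ defined with $g_*$, and put
\[
\xi(z)=g_*(z)+\lambda w^*,\qquad \sigma_*^2=\E\norm{\xi(z)}^2\le G^2,\qquad \bxi=\frac1T\sum_{t=1}^T\xi(z_t).
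\]
These objects are used only in the analysis. Complete proofs are in Appendix~\ref{app:proofs}.

\section{The Empirical Minimizer Is a Linear Tilt}\label{sec:tilt}

A method with $\Ocal(d)$ memory can only hope to find $\hw$ if $\hw$ is nearly determined by a short summary of the data. Our first result says that $\bxi$ is such a summary. Let $\Phi(w)=F(w)+\inner{\bxi,w}$, and let $\tw$ be its minimizer.

\begin{theorem}\label{thm:tilt}
For every problem of Sec.~\ref{sec:prelim},
\[
\frac\lambda2\E\norm{\hw-\tw}^2\le\E[\Phi(\hw)-\Phi(\tw)]\le\frac{CG^2}{\lambda T}\min\Big\{1,\frac{d\log T}{T}\Big\}^{1/3}.
\]
\end{theorem}

The idea is that, up to a constant, $\hat F-\Phi$ is the sampling error of the non-negative functions $\Delta_*(\cdot;z)$, whose mean at the relevant points is $\Ocal(1/T)$. Small values of these functions concentrate uniformly. Large values are rare, and an example can exploit one only by moving the estimator, which it can do only slightly.

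\section{Limits of One-Pass Methods}\label{sec:lower}

We start with a simple example. Let $\lambda=1$, $\gamma=6/\sqrt T$, and
\begin{equation}\label{eq:ex1}
\phi(w;z)=\gamma|y-a|+zy,
\end{equation}
where $y$ is the first coordinate of $w$, the location $a\in[0,\gamma/2]$ is unknown, and $z$ has density $\cos^2(\pi z/2)$ on $[-1,1]$. The kink is steep enough to hold $\hw$ exactly at the optimum most of the time. However, $T$ noisy subgradients carry only a constant number of bits about its location.

\begin{theorem}\label{thm:one}
There is an absolute constant $c>0$ with the following property. For all $G,\lambda,d$, all $T\ge36$ and every one-query method, there is a problem on which, with probability at least $1/2$,
\[
\hw=w^*\qquad\text{and}\qquad F(\wout)-F(\hw)\ge\frac\lambda2\norm{\wout-\hw}^2\ge\frac{cG^2}{\lambda T}.
\]
\end{theorem}

A second query cancels the noise in this example. There is a different obstacle, which no fixed number of queries removes: an example must be queried before we know where $\hw$ will be.

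To exploit it, write $w=(y,x_1,\ldots,x_{d-1})$ and take $\lambda=1$. An example is a triple $z=(\zeta,I,b)$ of independent variables. Here $\zeta$ is a uniform sign and $b$ is uniform on $\{\pm1\}^K$. The index $I$ is $0$ with probability $1-p$, and otherwise uniform on $\{1,\ldots,n\}$, where $n\le d-1$. The loss is
\begin{equation}\label{eq:ex2}
\phi(w;z)=-\zeta y+\mathbf 1_{I\ne0}\max_{1\le j\le K}\Big\{10r\Big(\frac{jy}{\ell}-\frac{j^2}2\Big)+b_jx_I\Big\},
\end{equation}
for suitable small $\ell,r$. The coordinate $y$ of $\hw$ selects an index $j$, and the signs $b_j$ then determine the other coordinates. Halfway through the stream, every $j$ is still possible. If $K$ is large, most of the relevant signs have by then gone unobserved.

\begin{theorem}\label{thm:many}
For every $k$ there are $c_k,T_k>0$ with the following property. For all $G,\lambda$, $d\ge2$ and $T\ge T_k$, there is a problem on which every $k$-query method, even one that knows the distribution of $z$, satisfies
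\[
\E\norm{\wout-\hw}^2\ge\frac{c_kG^2}{\lambda^2T}\min\Big\{1,\frac dT\Big\}^{1/3}.
\]
\end{theorem}

In this example $w^*$ has $x=0$ and $y\le0$, where only the piece $j=1$ is active. A one-query method that knows the distribution can therefore compute $\tw$. So Thm.~\ref{thm:tilt} is also tight, up to its logarithm.

\section{Recovering the Empirical Minimizer with Two Queries}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let $\epsilon=\min\{1,(d/T)^{1/3}\log^2T\}$. The two-query method described below stores $\Ocal(1)$ vectors, performs $\Ocal(d)$ arithmetic operations per example in expectation, and satisfies, for every problem of Sec.~\ref{sec:prelim},
\[
\E\norm{\wout-\hw}^2\le C\epsilon\,\frac{G^2}{\lambda^2T},\qquad
\E|F(\wout)-F(\hw)|\le C\sqrt\epsilon\,\frac{G^2}{\lambda T},
\]
and
\[
\E[F(\wout)-F(w^*)]\le\frac{\sigma_*^2+C\sqrt\epsilon\,G^2}{2\lambda T}.
\]
\end{theorem}

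For fixed $G,\lambda$ and $d\log^6T=o(T)$, the first bound says that $\sqrt T(\wout-\hw)\to0$ in mean square. Any limit law for $\sqrt T(\hw-w^*)$, Gaussian or not, therefore holds for the one-pass output too. The leading term of the last bound involves only the variance at the optimum. It equals the excess risk of ERM when the losses are linear.

From now on we rescale so that $G=\lambda=1$, and we fix $\kappa=10^{-3}$.

\subsection{A Momentum Routine}

The routine $\textsc{Momentum}(a,p,N)$ receives a point $a$, called the anchor, and a vector $p$. It uses $N$ fresh examples to approximately minimize
\[
M(w)=B_a(w)+\inner{p,w}.
\]
This function differs from $F$ by an affine term, and has the subgradient $\nabla M(w)=g(w)-g(a)+w-o$, where $o=a-p$. Set
\[
\eta=\frac1{\kappa N},\qquad\theta=\frac{72\eta^2\log N}{\kappa^2},\qquad\ell=\frac{\kappa}{2\log N},\qquad
\psi(y)=y-\ell\log\frac{1+e^{(y-\kappa)/\ell}}{1+e^{(-y-\kappa)/\ell}}.
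\]
The function $\psi$ is a smooth version of clipping to $[-\kappa,\kappa]$.
\begin{enumerate}
\item Draw a position $x\sim\mathcal N(a,\theta^2I)$ and, independently, a velocity $v\sim\mathcal N(0,\theta^2I)$.
\item For $i=1,\ldots,N$:
\begin{itemize}
\item \emph{Flight.} Draw $s\sim\mathrm{Exp}(1)$ and follow $\dot x=\eta v$, $\dot v=-\eta(2v+x-o)$ for time $s$. Explicitly,
\[
(x-o,\;v)\leftarrow e^{-\eta s}\big((1+\eta s)(x-o)+\eta sv,\;(1-\eta s)v-\eta s(x-o)\big).
\]
Call the new position $x_i$.
\item \emph{Kick.} Take the next example $z$ and let $h=(1+2\kappa)(g(x_i;z)-g(a;z))$. Set $v\leftarrow v-\alpha\eta h$, where $\alpha>0$ is a random time whose hazard rate at time $t$ is
\[
1-\psi\big(\eta\inner{h,v-t\eta h}/\theta\big).
\]
\end{itemize}
\item Return $x_i$ for a uniformly random $i$, drawn in advance.
\end{enumerate}
The time $\alpha$ can be sampled by thinning a Poisson process of rate $2$, with $\Ocal(1)$ scalar operations in expectation. Its mean is close to $1$, and is slightly larger when the velocity points uphill for the current example.

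\begin{lemma}\label{lem:momentum}
Suppose $N\ge4$ and $\theta\le1$. For every fixed $u\in\reals^d$, the output $a'$ satisfies
\[
\E[M(a')-M(u)+B_{a'}(u)]\le\kappa\big(M(a)-\min M\big)+4\kappa B_a(u)+\frac{Cd\log^2N}{N^2}.
\]
\end{lemma}

The point of the lemma is its last term, where SGD would give $1/N$. The usual analysis charges each step for its squared length. Here the combined error of all steps is charged to the entropy of $(x,v)$, which can change by only $\Ocal(d\log N)$.

\subsection{The Full Algorithm}

Let $m_0=\lceil d^{1/3}T^{2/3}\log^2T\rceil$ and let $C_0$ be a large absolute constant. If $m_0>T/C_0$, we run SGD with suffix averaging. Otherwise, let $q$ be the largest integer such that $m=\lfloor T/(2^{q+1}+1)\rfloor\ge m_0$. Put $J=2q$, $N=\lceil m/J\rceil$, $\mu=\kappa m/(T\log T)$, and, for $1\le j\le J$,
\[
n_j=2^{\min\{j-1,J-j\}}m,\qquad t_j=n_1+\ldots+n_j,\qquad\delta_j=\frac{n_j}{t_j^2},\qquad\omega_j=\frac\mu{\delta_j}.
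\]
The block sizes $n_j$ first double and then halve.
\begin{enumerate}
\item Run SGD on $m$ examples, and let $a_0=a_1=w_t$ for a uniformly random integer $t\in(m/2,m]$. Set $S_0=0$ and $W_0=0$.
\item For $j=1,\ldots,J$:
\begin{itemize}
\item Read a block of $n_j$ examples. For $a\in\{a_{j-1},a_j\}$, let $\hat g_j(a)$ be the average of $g(a;z)+a$ over the block.
\item Set $S_j=S_{j-1}+W_{j-1}\big(\hat g_j(a_j)-\hat g_j(a_{j-1})\big)+n_j\hat g_j(a_j)$ and $W_j=W_{j-1}+n_j+\omega_j$.
\item Set $a_{j+1}=\textsc{Momentum}(a_j,S_j/W_j,N)$.
\end{itemize}
\item Return $\wout=a_{J+1}$.
\end{enumerate}
The vector $S_j$ estimates the sum, at the current anchor, of the gradients of all examples in the blocks so far. The extra weight $\omega_j$ acts as a penalty $\omega_jB_{a_j}$ on the objective. The following lemma shows why these penalties can absorb the estimation errors.

\begin{lemma}\label{lem:reweight}
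Let $Y$ be a random vector in $\reals^d$ with $\norm Y\le2$, and let $e$ be the average of $n$ independent copies of $Y-\E[Y]$. For every $\beta\in(0,1]$ there is a random variable $r\ge0$ with $\E[r^2]\le Cd\log(2n)/(\beta n)^2$ such that, for all $v\in\reals^d$ simultaneously,
\[
|\inner{e,v}|\le\beta\,\E_Y|\inner{Y,v}|+r\norm v.
\]
\end{lemma}

\begin{proof}[Proof Sketch of Thm.~\ref{thm:main}]
Let $u$ minimize $F$ tilted by the average of $\xi$ over all blocks. By Thm.~\ref{thm:tilt}, $u$ is close to $\hw$. The first $j$ blocks determine $u$ up to squared error $\Ocal(\delta_j)$, and we show by induction that $\E[B_{a_j}(u)]=\Ocal(\delta_j)$. Moving the anchor introduces the sampling error of a difference of subgradients. By Lemma~\ref{lem:reweight}, this error is dominated by the penalties, apart from a remainder of squared norm about $d/\mu^2$. Each penalty costs $\omega_j\delta_j=\mu$ at $u$. Ignoring logarithms, the final error is thus $\mu/T+d/(\mu T)^2$, which is smallest at $\mu\approx(d/T)^{1/3}$. By Lemma~\ref{lem:momentum}, all the minimizations together consume only $\Ocal(m)$ examples, and leaving these out of $u$ costs $\Ocal(m/T^2)$.
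\end{proof}

\section{Discussion}

Averaging makes SGD optimal in the worst case, but on non-smooth problems no averaging scheme makes it equivalent to ERM. We showed that a second subgradient per example does, at the same computational cost up to a constant, for all $d$ up to $T/\mathrm{polylog}(T)$. Any further fixed number of subgradients gains at most logarithmic factors. For $d\ge T$, SGD with suffix averaging is already an optimal one-pass approximation of ERM.

Several questions remain. Our bounds on the distance differ by a factor $\log^2T$, and we do not know whether the factor $\sqrt\epsilon$ in the risk comparison is tight. The guarantees are additive and hold in expectation, and the method needs $T$ in advance. It would also be interesting to replace $d$ by an effective dimension, so as to cover kernel methods. Finally, our constants are large and we have not tested the method empirically.

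\appendix

\section{Proofs}\label{app:proofs}

Measuring $w$ in units of $G/\lambda$ and losses in units of $G^2/\lambda$ reduces every statement to a single choice of $G,\lambda$. We take $G=\lambda=1$ for the upper bounds, and $\lambda=1$, $G=3$ for the lower bounds.

\subsection{Some Technical Results}

By the definition of $g_*$,
\begin{equation}\label{eq:expand}
F(w)-F(w^*)=\tfrac12\norm{w-w^*}^2+\Delta_*(w).
\end{equation}
For a vector $e$, let $u_e$ minimize $F+\inner{e,\cdot}$, and let $\Gamma_e(w)=F(w)-F(u_e)+\inner{e,w-u_e}$. Then
\begin{equation}\label{eq:tiltfacts}
\begin{gathered}
\Gamma_e(w)\ge\tfrac12\norm{w-u_e}^2,\qquad\norm{u_e-u_{e'}}\le\norm{e-e'},\\
\Delta_*(w)\le\Gamma_e(w)+\tfrac12\norm e^2,\qquad F(u_e)-F(w^*)\le\tfrac12\norm e^2.
\end{gathered}
\end{equation}
The first two follow from strong convexity. For the third, use $\Gamma_e(w)\ge F(w)-F(w^*)+\inner{e,w-w^*}$ and \eqref{eq:expand}. The fourth follows from the first at $w=w^*$.

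\begin{lemma}\label{lem:clip}
Let $N\ge4$ and $\chi(y)=y-\psi(y)$. Then $|\psi|\le\kappa$, and $b\chi'\le\psi\chi+1/N$ for every $0\le b\le\kappa\ell/4$.
\end{lemma}

\begin{proof}
Let $P(t)=\log(1+e^t)$, so that $0<P'(t)\le P(t)\le e^t$ and $P'(t)+P'(-t)=1$. We have
\[
\chi(y)=\ell P\big(\tfrac{y-\kappa}\ell\big)-\ell P\big(\tfrac{-y-\kappa}\ell\big),\qquad
\chi'(y)=P'\big(\tfrac{y-\kappa}\ell\big)+P'\big(\tfrac{-y-\kappa}\ell\big)\in(0,1).
\]
Thus $\chi$ and $\psi$ are odd and increasing, and $\psi(y)\to\kappa$ as $y\to\infty$. By symmetry it suffices to consider $y\ge0$. On $[0,\kappa/2]$ we have $\chi'\le2e^{-\kappa/2\ell}=2/N$. This proves the claim there, and shows that $\psi(\kappa/2)\ge\kappa/4$. For $y\ge\kappa/2$, we have $\chi'\le\chi/\ell+2/N$ and $b/\ell\le\kappa/4\le\psi(y)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:tilt}}

The first inequality is strong convexity. Let $\hat\Delta(w)=\frac1T\sum_t\Delta_*(w;z_t)$ and $R=\hat\Delta-\Delta_*$. Since
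\begin{equation}\label{eq:empexpand}
\hat F(w)-\hat F(w^*)=\inner{\bxi,w-w^*}+\tfrac12\norm{w-w^*}^2+\hat\Delta(w),
\end{equation}
the function $\hat F-\Phi-R$ is constant. As $\hat F(\hw)\le\hat F(\tw)$, we get
\[
\Phi(\hw)-\Phi(\tw)\le R(\tw)-R(\hw).
\]
Both $\Phi$ and $\hat F$ have the subgradient $\bxi$ at $w^*$, so $\tw$ and $\hw$ lie within distance $\norm\bxi\le2$ of $w^*$. By \eqref{eq:tiltfacts} and \eqref{eq:empexpand}, both $\Delta_*(\tw)$ and $\hat\Delta(\hw)$ are at most $\norm\bxi^2/2$. Their expectations are therefore at most $1/2T$.

Let $\tw',\hw'$ be obtained by replacing $z_1$ with an independent copy. This changes each objective by a $(2/T)$-Lipschitz function, so each minimizer moves by at most $2/T$. The function $\Delta_*(\cdot;z)$ is $2$-Lipschitz. By exchangeability,
\[
\E[R(\tw)]=\E[\Delta_*(\tw;z_1)-\Delta_*(\tw';z_1)]\le4/T,
\]
and likewise $-\E[R(\hw)]\le4/T$. This proves the theorem if $d\log T\ge T$.

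Otherwise let $\beta=(d\log T/T)^{1/3}$ and $\tau=8/\beta T$. Split $\Delta_*(w;z)$ into $\min\{\Delta_*(w;z),\tau\}$ and $(\Delta_*(w;z)-\tau)_+$, and accordingly write $R=R_1+R_2$.

For $R_1$, apply the multiplicative Chernoff bounds on a $T^{-2}$-net of the ball of radius $2$ around $w^*$. With probability at least $1-T^{-2}$, every $w$ in the ball satisfies
\[
|R_1(w)|\le\beta\min\{\Delta_*(w),\hat\Delta(w)\}+\frac{C\tau d\log T}{\beta T}+\frac C{T^2}.
\]
Also $|R_1|\le4$ on the ball always. Hence $\E[R_1(\tw)-R_1(\hw)]\le C\beta/T$.

For $R_2$, repeat the exchangeability argument. The difference
\[
(\Delta_*(\tw;z_1)-\tau)_+-(\Delta_*(\tw';z_1)-\tau)_+
\]
is at most $4/T$. Since $4/T\le\tau/2$, it can be positive only if $\Delta_*(\tw';z_1)>\tau/2$. By Markov's inequality this has probability at most $1/\tau T$, so $\E[R_2(\tw)]\le\beta/2T$. In the same way, the difference that defines $-\E[R_2(\hw)]$ can be positive only if $\Delta_*(\hw;z_1)>\tau/2$. Since $\E[\Delta_*(\hw;z_1)]=\E[\hat\Delta(\hw)]\le1/2T$, we get $-\E[R_2(\hw)]\le\beta/2T$. \qed

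\subsection{Proof of Thm.~\ref{thm:one}}

Use the loss \eqref{eq:ex1}, taking the right derivative at the kink. Each response of the oracle is $z_t+\gamma$ or $z_t-\gamma$. Let $p_+,p_-$ be the two densities, and $\bar p=(p_++p_-)/2$. The square root of the density of $z$ is absolutely continuous on $\reals$, and its derivative has squared $L_2$ norm $\pi^2/4$. Hence
\[
\int\frac{p_\pm^2}{\bar p}=1+\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le1+\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le1+\pi^2\gamma^2.
\]
Let $\mathbb Q$ be the law of the run when the responses are i.i.d.\ with density $\bar p$. For every $a$, the likelihood ratio of the true law with respect to $\mathbb Q$ has second moment at most $(1+\pi^2\gamma^2)^T\le e^{36\pi^2}$.

Let $K=\lceil9e^{36\pi^2}\rceil$, and consider $a=i\gamma/2K$ for $i=1,\ldots,K$. The $K$ events ``the first coordinate of $\wout$ is at distance less than $\gamma/4K$ from $a$'' are disjoint. One of them has $\mathbb Q$-probability at most $1/K$. For that $a$, its true probability is at most $1/3$, by Cauchy--Schwarz.

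Since $|a|\le\gamma/2$, we have $w^*=(a,0,\ldots,0)$. Moreover, $\hw=w^*$ whenever $|\frac1T\sum_tz_t|\le\gamma/2$. By Chebyshev's inequality this fails with probability at most $1/9$. So with probability at least $5/9$ we have $\hw=w^*$ and $\norm{\wout-w^*}\ge\gamma/4K$. Strong convexity gives the remaining inequality. \qed

\subsection{Proof of Thm.~\ref{thm:many}}

Fix an integer $K\ge4k\log(2K)$ and a constant $c\le1/(160K^3)$, to be chosen as a function of $K$. In \eqref{eq:ex2}, take
\[
n=\min\{d-1,\lfloor cT\rfloor\},\qquad\ell=\frac1{K\sqrt T},\qquad r=\frac{(T/n)^{1/3}}T,\qquad p=c\Big(\frac nT\Big)^{1/3}.
\]
The slope of the maximum in $y$ is at most $10rK/\ell\le10K^2T^{-1/6}$, so the loss is $3$-Lipschitz for large $T$. The oracle returns the gradient of the first active piece. We may assume that the method is deterministic. Call an example \emph{marked} if $I\ne0$, and let $\bar\zeta=\frac1T\sum_t\zeta_t$.

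\paragraph{Locating the empirical minimizer.}
Let $\mathcal E$ be the event that $|\sum_{t\le T/2}\zeta_t|\le\sqrt T$ and that the first half of the stream has between $pT/4$ and $pT$ marked examples. Let $\mathcal E_j\subseteq\mathcal E$ be the event that, in addition, the second half has at most $pT$ marked examples and $|\bar\zeta-j\ell|\le\ell/8$. The events $\mathcal E_1,\ldots,\mathcal E_K$ are disjoint. Since $pT\ge cT^{2/3}$, we have $\Pr(\mathcal E)\ge1/3$ for large $T$. By the Berry--Esseen theorem there is $\beta>0$, depending only on $K$, such that for large $T$ each $\mathcal E_j$ has probability at least $\beta$ given any first half in $\mathcal E$.

Write $\hw=(\hat y,\hat x)$. On $\mathcal E_j$, optimality in $y$ gives
\[
|\hat y-\bar\zeta|\le2p\cdot\frac{10rK}\ell=20cK^3\ell\le\frac\ell8,
\]
so $|\hat y-j\ell|\le\ell/4$. At such a $\hat y$, piece $j$ exceeds every other piece by at least $2.5r-2|x_I|$. With $y=\hat y$ fixed, $\hat F$ separates over the coordinates $x_i$. Up to a constant, its $i$-th term equals $x_i^2/2+X_{ij}x_i$ on $[-r,r]$, where
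\[
X_{ij}=\frac1T\sum_{t:I_t=i}b_{t,j}.
\]
Therefore $\Pi(\hat x_i)=\Pi(-X_{ij})$, where $\Pi$ is the projection on $[-r,r]$. Let $x_i$ be the corresponding coordinate of $\wout$. Since $\Pi$ is a contraction and $(|X|-r)_+\le X^2/r$, on $\mathcal E_j$ we have
\begin{equation}\label{eq:coord}
(x_i-\hat x_i)^2\ge\tfrac12\big(\Pi(x_i)+X_{ij}\big)^2-X_{ij}^4/r^2.
\end{equation}

\paragraph{What the method does not know.}
Let $\mathcal T$ consist of all oracle responses and all pairs $(\zeta_t,I_t)$. It determines $\wout$ and the events $\mathcal E_j$. Given $(\zeta_t,I_t)$, a response takes at most $2K$ values. So, given also the past, the queries to example $t$ partition $\{\pm1\}^K$ into at most $(2K)^k$ cells, and reveal the cell $A_t$ containing $b_t$. The sign vectors consistent with $\mathcal T$ form the product $\prod_tA_t$. Thus, given $\mathcal T$, the $b_t$ are independent and uniform on the sets $A_t$.

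By Pinsker's inequality and the subadditivity of entropy, $\sum_j(\E[b_{t,j}\mid\mathcal T])^2\le2\log(2^K/|A_t|)$. The right side has mean at most $2k\log(2K)\le K/2$, conditionally on all pairs $(\zeta_s,I_s)$. So $\sum_j\var(b_{t,j}\mid\mathcal T)$ has conditional mean at least $K/2$. For $t\le T/2$ these variances are determined by the first half. Keeping only such $t$, we get
\[
\sum_{i,j}\E\big[\mathbf 1_{\mathcal E_j}\var(X_{ij}\mid\mathcal T)\big]
\ge\frac\beta{T^2}\E\Big[\mathbf 1_{\mathcal E}\sum_{t\le T/2,\,I_t\ne0}\ \sum_j\var(b_{t,j}\mid\mathcal T)\Big]\ge\frac{\beta Kp}{24T}.
\]
With $\nu=pT/n=c(T/n)^{2/3}$ we have $\E[X_{ij}^4]\le(3\nu^2+\nu)/T^4$, and hence
\[
\sum_{i,j}\frac{\E[X_{ij}^4]}{r^2}\le\frac{Kp}T\Big(3c+\big(n/T\big)^{2/3}\Big)\le4c^{2/3}\frac{Kp}T.
\]
Summing \eqref{eq:coord} over $i,j$ gives $\E\norm{\wout-\hw}^2\ge(\beta/48-4c^{2/3})Kp/T$. Choosing $c$ small enough completes the proof. \qed

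\subsection{Proof of Lemma~\ref{lem:momentum}}

Since $M-F$ is affine, $M(x)-M(u)+B_x(u)=\inner{\nabla M(x),x-u}$. It therefore suffices to bound the average of $\E\inner{\nabla M(x_i),x_i-u}$.

Let $z_i,s_i,\alpha_i,h_i$ be the quantities of round $i$. We view a kick as the motion $\dot x=0$, $\dot v=-\eta h_i$, lasting for time $\alpha_i$. We write $\int_{\mathrm f_i}$ and $\int_{\mathrm k_i}$ for time integrals along the $i$-th flight and kick. For a state $(x,v)$ and an example $z$, define
\[
y=y(x,v;z)=\frac{\eta(1+2\kappa)}\theta\inner{g(x;z)-g(a;z),v}.
\]
Along kick $i$ we evaluate $y$ at $z_i$. There it decreases at the constant rate $b=\eta^2\norm{h_i}^2/\theta\le9\eta^2/\theta=\kappa\ell/4$. Along flights we average over $z$, which we denote by $\E_z$.

We will repeatedly use the following fact. If a random time $\tau$ has hazard rate $\rho$, then
\begin{equation}\label{eq:hazard}
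\E[f(\tau)]=\E\int_0^\tau\rho(t)f(t)\,dt.
\end{equation}
In particular, the expected integral of a function along a flight equals its expected value at the end of the flight. All durations have exponential tails and $\norm{h_i}\le3$, so all expectations below are finite.

\paragraph{Step 1: energy.}
Let $H(x)=(1+2\kappa)\Delta_a(x)+\frac12\norm{x-o}^2$, and define
\[
U(x,v)=\tfrac12\norm{v+x-u}^2+\tfrac12\norm{x-u}^2,\qquad V(x,v)=H(x)+U(x,v).
\]
A finite convex function obeys the chain rule almost everywhere along a smooth curve, with any choice of subgradients. Direct differentiation gives
\begin{align*}
\dot V&=\theta\,\E_z[y]-\eta\norm v^2-\eta\inner{x-o,x-u}&&\text{along flights},\\
\dot V&=-\theta y-\eta\inner{h_i,x_i-u}&&\text{along kick }i.
\end{align*}
By \eqref{eq:hazard}, $\E\int_{\mathrm f_i}\inner{x-o,x-u}=\E\inner{x_i-o,x_i-u}$. The hazard rate of $\alpha_i$ lies in $[1-\kappa,1+\kappa]$. So, given $z_i$ and the past, the mean of $(1+2\kappa)\alpha_i$ lies in $[1,1+4\kappa]$. Moreover,
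\[
\inner{g(x;z)-g(a;z),x-u}=\Delta_a(x;z)+\Delta_x(u;z)-\Delta_a(u;z)\ge-\Delta_a(u;z).
\]
Consequently,
\[
\E[\alpha_i\inner{h_i,x_i-u}]\ge\E\inner{g(x_i)-g(a),x_i-u}-4\kappa\Delta_a(u).
\]
For a function $f:\reals\to\reals$, put
\[
\mathcal A(f)=\sum_{i=1}^N\E\Big[\int_{\mathrm f_i}\E_z[f(y)]-\int_{\mathrm k_i}f(y)\Big].
\]
Let $X_0$ and $X_N$ be the initial and final states. Integrating $\dot V$ and using $y=\psi(y)+\chi(y)$, we obtain
\begin{equation}\label{eq:energy}
\eta\sum_{i=1}^N\E\inner{\nabla M(x_i),x_i-u}\le\E[V(X_0)-V(X_N)]+4\kappa\eta N\Delta_a(u)+\theta\mathcal A(\chi)+\theta\mathcal A(\psi).
\end{equation}

\paragraph{Step 2: the unbounded part.}
Let $y_i$ be the value of $y$ at the start of kick $i$. By \eqref{eq:hazard} and the independence of $z_i$, we have $\E\int_{\mathrm f_i}\E_z[\chi(y)]=\E[\chi(y_i)]$. Now $\chi(y_i)$ equals the value of $\chi(y)$ at the end of the kick, plus $\int_{\mathrm k_i}b\chi'(y)$. By \eqref{eq:hazard} and Lemma~\ref{lem:clip},
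\[
\E[\chi(y_i)]=\E\int_{\mathrm k_i}\big((1-\psi(y))\chi(y)+b\chi'(y)\big)\le\E\int_{\mathrm k_i}\chi(y)+\frac{\E[\alpha_i]}N.
\]
Summing over $i$ gives $\mathcal A(\chi)\le2$.

\paragraph{Step 3: the bounded part.}
Let $\pi=(s_i,z_i,\alpha_i)_{i\le N}$. Densities of $\pi$ are taken with respect to Lebesgue measure for the durations and the data distribution for the examples. For fixed $\pi$, the map $X_0\mapsto X_N$ is a measurable bijection of $\reals^{2d}$. A kick translates $v$ by a function of $x$, so it preserves volume by Fubini's theorem. A flight is affine with determinant $e^{-2\eta ds_i}$. The whole map thus multiplies volume by $D=\exp(-2\eta d\sum_is_i)$.

Let $\rho_i$ be the value of $1-\psi(y)$ at the end of kick $i$. Given $X_0$, the density of $\pi$ is
\[
f_\rightarrow=\prod_{i=1}^Ne^{-s_i}\,\rho_i\exp\Big(-\alpha_i+\int_{\mathrm k_i}\psi(y)\Big).
\]
We compare it with the following process, which starts at $X_N$ and runs the motions backwards. The example $z_N$ is drawn from the data distribution, and every kick lasts an $\mathrm{Exp}(1)$ time. For $i\ge2$, flight $i$ stops at the hazard rate $\E_z[1-\psi(y)]$. Then $z_{i-1}$ is drawn with density proportional to $1-\psi(y)$ at the state reached. Flight $1$ lasts an $\mathrm{Exp}(1)$ time. Given $X_N$, this defines the probability density
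\[
f_\leftarrow=e^{-s_1}\prod_{i=1}^Ne^{-\alpha_i}\prod_{i=2}^N\rho_{i-1}\exp\Big(-s_i+\int_{\mathrm f_i}\E_z[\psi(y)]\Big).
\]
Let $q_0\le(2\pi\theta^2)^{-d}$ be the Gaussian density of $X_0$. Let $q_N=(2\pi\theta)^{-d}e^{-U/\theta}$, which is also a probability density on $\reals^{2d}$. Changing variables from $X_0$ to $X_N$, with the durations and examples held fixed, gives
\[
\E\left[\frac{q_N(X_N)\,D\,f_\leftarrow}{q_0(X_0)\,f_\rightarrow}\right]=1.
\]
By Jensen's inequality, the expected logarithm of this ratio is at most $0$. Comparing the two densities,
\[
\E\Big[\log\frac{f_\leftarrow}{f_\rightarrow}\Big]=\mathcal A(\psi)-\E[\log\rho_N]-\E\int_{\mathrm f_1}\E_z[\psi(y)]\ \ge\ \mathcal A(\psi)-2\kappa.
\]
Also $\E[\log D]=-2\eta dN$. Therefore
\[
\mathcal A(\psi)\le\frac{\E[U(X_N)]}\theta+d\log\frac1\theta+2\eta dN+2\kappa.
\]

\paragraph{Step 4: conclusion.}
Substitute Steps 2 and 3 into \eqref{eq:energy}. The terms $\E[U(X_N)]$ cancel. Since $\theta\le1$ and $(1+2\kappa)\Delta_a$ is $3$-Lipschitz,
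\[
\E[V(X_0)]\le H(a)+\norm{a-u}^2+5\theta d.
\]
Up to a constant, $H=M+2\kappa\Delta_a$. As $\Delta_a\ge0$ and $\Delta_a(a)=0$, we have $H(a)-\min H\le M(a)-\min M$. Dividing by $\eta N=1/\kappa$ gives
\[
\frac1N\sum_{i=1}^N\E\inner{\nabla M(x_i),x_i-u}\le\kappa\big(M(a)-\min M\big)+\kappa\norm{a-u}^2+4\kappa\Delta_a(u)+C\theta d\log N.
\]
The two middle terms sum to at most $4\kappa B_a(u)$, and $\theta\le C\log N/N^2$. \qed

\subsection{Proof of Lemma~\ref{lem:reweight}}

Let $\Sigma=\E[YY^\top]$, $\tau=32\log(2n)/\beta^2n$ and $A=(\Sigma+\tau I)^{-1}$. The eigenvalues of $A\Sigma A$ are at most $1/4\tau$. With $\alpha(y)=\inner{y,Ae}$, we have
\[
e=\Sigma Ae+\tau Ae=\E_Y[\alpha(Y)Y]+\tau Ae.
\]
The claimed inequality therefore holds with
\[
r=\tau\norm{Ae}+2\,\E_Y\big[|\alpha(Y)|\mathbf 1_{|\alpha(Y)|>\beta}\big].
\]
The first term has second moment at most $\tau^2\mathrm{tr}(A\Sigma A)/n\le\tau d/4n$.

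For fixed $y$ with $\norm y\le2$, $\alpha(y)$ is an average of $n$ independent centered variables. Each is bounded by $8/\tau\le n$ and has variance at most $1/\tau$. Bernstein's inequality gives
\[
\Pr(|\alpha(y)|>\beta)\le2e^{-n\beta^2\tau/8}=2(2n)^{-4}.
\]
By Jensen's inequality, the second term of $r$ has second moment at most $1/n^2$. \qed

\subsection{Proof of Thm.~\ref{thm:main}}

The claims about queries, time and memory are immediate from the description. Suppose first that $m_0>T/C_0$. Then $\epsilon$ is bounded below by a constant. By Thm.~\ref{thm:tilt} and $\norm{\hw-w^*}\le\norm\bxi$,
\[
\E[F(\hw)-F(w^*)]\le\E\big[\Phi(\hw)-\Phi(\tw)+\norm\bxi^2\big]\le C/T.
\]
Together with \eqref{eq:rss} and strong convexity, this gives all three bounds. From now on assume $m_0\le T/C_0$, and write $L=\log T$.

\paragraph{The schedule.}
Taking $C_0$ large forces $T$ and $N$ to be large, so Lemma~\ref{lem:momentum} applies. We have $m_0\le m\le2m_0$, and $J\le L$ because $2^q\le T^{1/3}$. The algorithm uses $m+t_J+JN\le m(2^{q+1}+1)\le T$ examples, and $T-t_J\le4m\le T/2$. Since $t_{j+1}\le3t_j$ and $n_j\ge m$,
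\begin{equation}\label{eq:schedule}
\delta_{j+1}\ge\frac{\delta_j}{18},\qquad\delta_j\ge\frac m{t_j^2},\qquad\sum_{i\le j}\omega_i\le\frac{J\mu t_jT}m\le\kappa t_j,\qquad t_j\le W_j\le2t_j.
\end{equation}
Let $\bxi_j$ be the average of $\xi$ over the first $j$ blocks. For $j\le q$ we have $t_j\le2n_j$, and for $j>q$ we have $t_J-t_j\le n_j$. In both cases,
\begin{equation}\label{eq:drift}
\E\norm{\bxi_j-\bxi_J}^2\le\frac1{t_j}-\frac1{t_J}\le2\delta_j.
\end{equation}
In the notation of \eqref{eq:tiltfacts}, let $u=u_{\bxi_J}$ and $\Gamma=\Gamma_{\bxi_J}$. The point $u$ depends only on the examples in the blocks. We may therefore condition on it when analyzing the initial SGD run or a call to \textsc{Momentum}.

\paragraph{The objective of the $j$-th call.}
This objective is $M_j(w)=B_{a_j}(w)+\inner{S_j,w}/W_j$. Let $e_i$ be the average of $g(a_i;z)-g(a_{i-1};z)$ over block $i$, minus its mean over $z$. Define $e_i'$ in the same way from $g(a_i;z)-g_*(z)$. By the update rule, the vector $S_i-W_i\nabla F(a_i)$ increases in block $i$ by
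\[
W_{i-1}e_i+n_ie_i'+\sum_{z\in\text{block }i}\xi(z)-\omega_i\nabla F(a_i).
\]
Summing over $i\le j$ shows that, up to an additive constant,
\begin{equation}\label{eq:model}
W_jM_j(w)=t_j\big(F(w)+\inner{\bxi_j,w}\big)+Q_j(w)+\inner{E_j,w},
\end{equation}
where $Q_j=\sum_{i\le j}\omega_iB_{a_i}$ and $E_j=\sum_{i\le j}(W_{i-1}e_i+n_ie_i')$.

For any two anchors $a,a'$, we have
\[
\inner{g(a;z)-g(a';z),w-u}=\Delta_{a'}(w;z)-\Delta_{a'}(u;z)-\Delta_a(w;z)+\Delta_a(u;z).
\]
Its mean absolute value is thus at most $\Delta_a(w)+\Delta_a(u)+\Delta_{a'}(w)+\Delta_{a'}(u)$. The same holds with $g_*,\Delta_*$ in place of $g(a';\cdot),\Delta_{a'}$.

The anchors $a_{i-1},a_i$ are fixed before block $i$ is read. Conditionally on the past, apply Lemma~\ref{lem:reweight} to $e_i$ with $\beta=\omega_i/(40W_{i-1})$ for $i\ge2$, and to $e_i'$ with $\beta=\mu/40$ for all $i$. Both values are at most $1$. The lemma holds for all $v$ at once, so we may take $v=w-u$. Since $\omega_{i+1}\le18\omega_i$ and $\mu n_i\le\omega_i$, the total coefficient of $\Delta_{a_i}$ is at most $\omega_i/2$. We obtain, for all $w$,
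\begin{equation}\label{eq:error}
|\inner{E_j,w-u}|\le\frac{Q_j(w)+Q_j(u)}2+\frac{\mu t_j}{40}\big(\Delta_*(w)+\Delta_*(u)\big)+R_j\norm{w-u}.
\end{equation}
Here $R_j$ is a sum of at most $2J$ terms. Because $\omega_in_i=\mu t_i^2$ and $W_{i-1}\le2t_i$, each term has second moment at most $CdL/\mu^2$. Using $m^3\ge dT^2L^6$,
\begin{equation}\label{eq:remainder}
\E[R_j^2]\le\frac{CdL^5T^2}{m^2}\le Cm\le Ct_j^2\delta_j.
\end{equation}
Define $\Lambda_0=\Gamma$, $\Lambda_j=\Gamma+Q_j/t_j$, and
\[
Z_j=\frac{3Q_j(u)}{2t_j}+\mu\norm{\bxi_J}^2+2\Big(\norm{\bxi_j-\bxi_J}+\frac{R_j}{t_j}\Big)^2.
\]
By \eqref{eq:tiltfacts}, $\Delta_*(w)+\Delta_*(u)\le\Gamma(w)+\norm{\bxi_J}^2$, and $s\norm{w-u}\le\Gamma(w)/4+2s^2$ for every $s\ge0$. So \eqref{eq:model} and \eqref{eq:error} imply
\[
\Big|\frac{W_j}{t_j}\big(M_j(w)-M_j(u)\big)-\Lambda_j(w)\Big|\le\tfrac12\Lambda_j(w)+Z_j.
\]
As $t_j\le W_j\le2t_j$, it follows that for all $w$,
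\begin{equation}\label{eq:sandwich}
\tfrac14\Lambda_j(w)-Z_j\le M_j(w)-M_j(u)\le\tfrac32\Lambda_j(w)+Z_j.
\end{equation}

\paragraph{The induction.}
Set $\delta_{J+1}=\delta_J$. We claim that for a large absolute constant $A$,
\[
D_j:=\E[\Lambda_{j-1}(a_j)+B_{a_j}(u)]\le A\delta_j\qquad\text{for }1\le j\le J+1.
\]
For $j=1$, we have $D_1=\E\inner{\nabla F(a_1)+\bxi_J,a_1-u}$. By \eqref{eq:rss} and $\norm{u-w^*}\le\norm{\bxi_J}$, the SGD iterates with $t>m/2$ satisfy $\E\norm{w_t-u}^2\le C/m$. Expanding one SGD step gives
\[
\E\inner{\nabla F(w_t),w_t-u}\le\frac t2\big(\E\norm{w_t-u}^2-\E\norm{w_{t+1}-u}^2\big)+\frac2t.
\]
Summed over $m/2<t\le m$, the right side is at most $C$. Also $\E\inner{\bxi_J,a_1-u}\le C/m$, by Cauchy--Schwarz. Hence $D_1\le C/m=C\delta_1$.

Suppose the claim holds up to $j$. Then
\[
\frac{\E[Q_j(u)]}{t_j}\le\frac{AJ\mu}{t_j}\le\frac{\kappa Am}{Tt_j}\le\kappa A\delta_j.
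\]
Also $\mu\E\norm{\bxi_J}^2\le m/T^2\le\delta_j$. With \eqref{eq:drift} and \eqref{eq:remainder}, this gives $\E[Z_j]\le(\frac32\kappa A+C)\delta_j$, where $C$ does not depend on $A$.

Since $B_{a_j}(a_j)=0$ and $t_j$ is increasing, $\Lambda_j(a_j)\le\Lambda_{j-1}(a_j)$. Thus \eqref{eq:sandwich} gives
\[
M_j(a_j)-\min M_j\le\tfrac32\Lambda_{j-1}(a_j)+2Z_j.
\]
The last term in Lemma~\ref{lem:momentum} is at most $CdL^4/m^2\le Cm/T^2\le C\delta_j$. Apply that lemma conditionally on all blocks and all earlier steps, and use the lower bound in \eqref{eq:sandwich}. This yields
\[
\tfrac14D_{j+1}\le4\kappa D_j+2\E[Z_j]+C\delta_j\le(7\kappa A+C)\delta_j.
\]
Since $28\kappa<1/18$, for large enough $A$ we get $D_{j+1}\le A\delta_j/18\le A\delta_{j+1}$. This proves the claim. In particular,
\begin{equation}\label{eq:final}
\tfrac12\E\norm{\wout-u}^2\le\E[\Gamma(\wout)]\le A\delta_J\le\frac{Cm}{T^2}\le\frac{C\epsilon}T.
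\end{equation}

\paragraph{Comparison with ERM.}
By \eqref{eq:tiltfacts},
\[
\E\norm{u-\tw}^2\le\E\norm{\bxi_J-\bxi}^2\le\frac1{t_J}-\frac1T\le\frac{8m}{T^2}.
\]
Combining this with \eqref{eq:final} and Thm.~\ref{thm:tilt} gives $\E\norm{\wout-\hw}^2\le C\epsilon/T$, the first bound. Next,
\begin{align*}
F(\wout)-F(\hw)&\le\Gamma(\wout)+\norm{\bxi_J}\,\norm{\wout-\hw},\\
F(\hw)-F(\wout)&\le\Phi(\hw)-\Phi(\tw)+\norm\bxi\,\norm{\wout-\hw}.
\end{align*}
Both right sides are non-negative, and by Cauchy--Schwarz both have expectation at most $C\sqrt\epsilon/T$. This is the second bound. Finally, by \eqref{eq:tiltfacts},
\[
F(\wout)-F(w^*)\le\Gamma(\wout)+\norm{\bxi_J}\,\norm{\wout-u}+\tfrac12\norm{\bxi_J}^2.
\]
Since $\E\norm{\bxi_J}^2=\sigma_*^2/t_J\le\sigma_*^2/T+8m/T^2$, the third bound follows from \eqref{eq:final}. \qed

\end{document}
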